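# Optimal Number of Iterations of Ensemble Methods for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Cheon, Kim, Kim, and Song proposed to shorten logistic regression under homomorphic encryption by averaging an ensemble of short gradient descent runs. We determine how far this idea can go when the members are arbitrary first-order procedures whose outputs are averaged. We consider light-tailed data with $d$ features, a bounded minimizer, and a fixed condition number $\kappa>1$ at the minimizer. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $T=\log(1/\varepsilon)/\log(1/\rho)$. In exact arithmetic, and with overlapping partial datasets allowed, $(\frac12+o(1))\min\{d,T\}$ iterations per member are necessary and sufficient for worst-case expected error $\varepsilon$ as $\min\{d,T\}\to\infty$. A single run needs $T-O(1)$ iterations when $d\gg T^3$. In high dimension, an ensemble can therefore halve the iterations of the best accelerated method, and it can do no better. For $n$ independent samples and $d$ at most a small power of $n$, we also attain the count $(\frac12+\eta)T$, for any $\eta>0$ and $\varepsilon=n^{-1/2}$, on disjoint partial datasets and with no first-order loss of statistical efficiency.

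**INDEX TERMS** Ensemble, gradient descent, iteration complexity, logistic regression, lower bound.

## I. INTRODUCTION

Logistic regression is often trained on medical and financial records that their owners cannot disclose. Homomorphic encryption (HE) lets a server train the model without seeing them. However, the level parameter of a leveled HE scheme grows linearly with the number of iterations of gradient descent (GD), and it governs both running time and storage. Independent runs do not raise the level, and averaging their outputs is almost free.

Cheon, Kim, Kim, and Song [4] exploited this asymmetry. Their *ensemble GD* splits $n$ samples into $B$ partial datasets of size $m$, runs GD on each, and averages the results. They state that $O(\log m)$ iterations reach accuracy $O(1/\sqrt n)$, compared with $O(\log n)$ for standard GD, and their experiments need about 60% of the iterations. They leave open the accelerated case and the choice of $B$.

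Their analysis takes $B=o(\sqrt n)$, so that $\log m>\frac12\log n$. The two bounds thus have the same order, and they do not show that any constant factor is saved. We ask how many iterations can be saved by the best possible design of the members.

### A. OUR CONTRIBUTION

We work with the class of distributions in Section II-A, which has light tails, a bounded minimizer, and a fixed condition number $\kappa>1$. An iteration is one product with the data matrix and one with its transpose, and arithmetic is exact. Put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad T=\frac{\log(1/\varepsilon)}{\log(1/\rho)}.$$

We first prove that every ensemble with $t<d/2$ iterations per member has worst-case bias at least $\rho^{2t+1}/(5(2t+1))$ (Theorem 1). This holds for any number of members and any partial datasets, initial points, learning rates, momentum, or substitute for the sigmoid. If $d\ge400(t+1)^3B$, the worst-case error is even $\Omega(\rho^t)$, the rate of a single accelerated run (Theorem 2).

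We then match the first bound. For every $\eta>0$ and all small $\varepsilon$, an ensemble reaches error $\varepsilon$ with $(\frac12+\eta)T$ gradient evaluations per member (Theorem 3). For independent samples, $\varepsilon=n^{-1/2}$ and $d$ at most a small power of $n$, it works on disjoint partial datasets and is first-order equivalent to the maximum likelihood estimator (MLE) (Theorem 4). A second ensemble, whose members all use the whole dataset, reaches *any* accuracy with $\lfloor d/2\rfloor+1$ gradient evaluations per member (Theorem 5). The optimal count is therefore $(\frac12+o(1))\min\{d,T\}$.

Our members are not plain GD runs, and the ensembles are large. The results count iterations. They are not depth lower bounds for arbitrary circuits, and we make no claim about running time.

### B. RELATED WORKS

Encrypted logistic regression was implemented with accelerated GD in [9], and convergence guarantees for encrypted training were recently given in [18]. The statistical error of averaging local minimizers is analyzed in [14], [17]. Those analyses do not determine the optimal number of iterations. The nearly unbiased estimators of [1] save *expected* cost by making long runs rare, whereas we bound the length of every run.

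The rate $\rho^t$ is classical for a single run [12], [13], and lower bounds for parallel queries go back to [11]. Lower bounds for randomized matrix–vector algorithms were developed in [2], [5]. The closest to our work is that of Dereziński, Epperly, and Meyer [7], who show that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products are needed for a positive definite system in high dimension; see also [3], [15]. Theorem 2 is a parallel version of such bounds for the logistic loss. Bounds on the *total* number of products cannot give Theorem 1, since $d$ members together can read the entire dataset.

We borrow three tools. Lemma 1 is a two-sided form of the hidden Haar theorem of [7]. Obtaining Chebyshev polynomials of degree $2t$ from $t$ products is standard in the kernel polynomial method [16]. The integral in Section IV-D is of the Kac–Rice type and is used in degree theory [8]. To our knowledge, the optimal iteration count of averaged ensembles has not been determined before.

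### C. ROAD MAP

Section II defines the model and collects facts on random matrices. Section III proves the lower bounds, and Section IV constructs the matching ensembles. Section V lists remaining questions.

## II. BACKGROUNDS

### A. LOGISTIC REGRESSION

For a sample $(x,y)\in\mathbb R^d\times\{\pm1\}$ write $z=yx$. Let $S(u)=1/(1+e^{-u})$ and $\phi(u)=\log(1+e^{-u})$. A distribution $P$ of $z$ has the loss $C_P(\beta)=\mathbb E\,\phi(z^\top\beta)$. We identify a dataset $\mathcal L$ with its empirical distribution, so the minimizer of $C_{\mathcal L}$ is the MLE. The model is *well specified* if $\Pr(y\mid x)=S(yx^\top\beta)$ for some $\beta$.

Fix $\kappa>1$ and $M\ge4\sqrt\kappa$. Let $\mathcal P_d$ be the class of distributions satisfying the following conditions.

1) $\|z\|\le M\sqrt d$, and $\mathbb E\exp(|u^\top z|/M)\le2$ for every unit vector $u$.
2) $C_P$ has a minimizer $\beta^*=\beta^*(P)$ with $\|\beta^*\|\le M$.
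3) $H_*=\nabla^2C_P(\beta^*)$ satisfies $I\preceq H_*\preceq\kappa I$.

Condition 3) forces the support of $P$ to span $\mathbb R^d$, so the Hessian is positive definite everywhere. Every derivative of $\phi$ of positive order is bounded. Hence condition 1) and Hölder's inequality give, in operator norm and for all $\beta$,
$$\nabla^2C_P(\beta)\preceq M^2I,\qquad \|\nabla^jC_P(\beta)\|\le c_j\quad(j\ge1),\tag{1}$$
where $c_j$ depends only on $j$ and $M$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on $\kappa$, $M$ and the parameters $K,\eta$ below, but never on $d,n,\varepsilon$ or $P$. We write $\mathbf e_i$ for the coordinate vectors and put $\alpha=(\sqrt\kappa+1)/2$, so that $\alpha(1-\rho)=1$ and $\alpha(1+\rho)=\sqrt\kappa$.

### B. ENSEMBLES

Let $Z\in\mathbb R^{n\times d}$ have rows $z_i^\top$. In one *iteration*, a procedure chooses $v$ and receives $Zv$, and then chooses $a$ and receives $Z^\top a$. A *member* performs at most $t$ iterations, with arbitrary measurable computation in between, and outputs a vector in $\mathbb R^d$. It may know the labels and a random seed shared by all members. We assume its output is bounded on datasets with $\|z_i\|\le M\sqrt d$, but the bound is arbitrary. An *ensemble* outputs the average $\tilde\beta$ of the outputs of $B<\infty$ members. Fixed weights of either sign can be absorbed into the members.

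The gradient of the loss on a partial dataset $\mathcal L_b$ of size $m$ costs one iteration. Indeed, take $v=\beta$, and take $a_i=-S(-z_i^\top\beta)/m$ on $\mathcal L_b$ and $a_i=0$ elsewhere. The model thus contains ensemble GD, its accelerated and bootstrap variants, and the polynomial substitutes for $S$ used in [4]. The members we construct use only gradient evaluations.

### C. RANDOM ORTHOGONAL MATRICES

Suppose a deterministic procedure adaptively requests products with a Haar-distributed $O\in\mathrm O(k)$ and with $O^\top$. Let $V$ be the span of the vectors submitted to $O$ and of the answers received from $O^\top$. Put $W=OV$. The transcript determines $V$, $W$ and $O|_V$.

*Lemma 1:* Given the transcript, $O:V^\perp\to W^\perp$ is a uniformly distributed isometry. After fewer than $k$ products, $\det O$ is a fair sign independent of the transcript.

*Proof:* We use induction on the number of products. A new query may be replaced by its projection onto $V^\perp$, or onto $W^\perp$ if it is submitted to $O^\top$. If the projection is nonzero, then in suitable bases it asks for one column or one row of a Haar matrix. Given that column or row, the remaining block is again Haar. This proves the first claim. If $V^\perp\ne0$, composing with a reflection of $V^\perp$ preserves the conditional law and changes the sign of $\det O$. ∎

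*Lemma 2:* For odd $k=2t+1$,
$$\mathbb E\big[\det O\cdot(I-\rho O)^{-1}\big]=\frac{\rho^k}{k(1-\rho^2)}\,I.$$

*Proof:* The left side commutes with all orthogonal matrices, so it suffices to compute its trace. Write $O=\pm R$, where $R$ is Haar on $\mathrm{SO}(k)$ and the independent fair sign equals $\det O$. Then $\mathbb E[\det O\operatorname{tr}O^j]$ is $0$ for even $j$ and $\mathbb E\operatorname{tr}R^j$ for odd $j$.

The eigenvalues of $R$ are $1,e^{\pm i\vartheta_1},\dots,e^{\pm i\vartheta_t}$. By the Weyl integration formula [10, Ch. 3], the angles have mean counting density
$$\frac1\pi\sum_{l=1}^t\big(1-\cos((2l-1)\vartheta)\big)\quad\text{on }[0,\pi].$$
For odd $j$, it follows that $\mathbb E\operatorname{tr}R^j$ is $0$ if $j<k$ and $1$ if $j\ge k$. The Neumann series now gives the trace $\rho^k+\rho^{k+2}+\cdots$. ∎

*Lemma 3 ([6, Th. II.13]):* Let $\Gamma$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. For $x>0$, each of the events $\sigma_{\max}(\Gamma)>\sqrt p+\sqrt q+x$ and $\sigma_{\min}(\Gamma)<\sqrt p-\sqrt q-x$ has probability at most $e^{-x^2/2}$.

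## III. LOWER BOUNDS FOR ENSEMBLE METHODS

In this section we hide an orthogonal matrix in the features. A short run learns nothing about its determinant, and this property survives averaging. The minimizer, however, is correlated with the determinant.

### A. A FAMILY OF HARD DISTRIBUTIONS

Let $x_0$ be uniform on $\{\pm4/\sqrt3\}^d$ and let $\theta=(\sqrt3\log3/4)\,\mathbf e_1$, so that $0.47<\|\theta\|<0.48$. Draw $y$ with $\Pr(y\mid x_0)=S(yx_0^\top\theta)$. The loss $C_0$ of this distribution is minimized at $\theta$. Since $x_0^\top\theta=\pm\log3$ and $S'(\log3)=3/16$, we have $\nabla^2C_0(\theta)=I$.

For an orthogonal $d\times d$ matrix $O$ put
$$A=\alpha(I-\rho O),\qquad x=A^\top x_0,$$
and let $P_O$ be the law of $yx$. This model is well specified and has loss $C_0(A\beta)$. Therefore
$$\beta^*(P_O)=A^{-1}\theta,\qquad H_*=A^\top A.\tag{2}$$
The singular values of $A$ lie in $[1,\sqrt\kappa]$. This gives conditions 2) and 3) and the bound on $\|z\|$. For a unit vector $u$, Hoeffding's lemma gives
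$$\mathbb E\exp(2|u^\top z|/M)\le2\exp\big(32\kappa/(3M^2)\big)\le2e^{2/3}<4.$$
By the Cauchy–Schwarz inequality, condition 1) holds. Thus $P_O\in\mathcal P_d$.

The data matrix is $Z=Z_0A$, where $Z_0$ has rows $y_ix_{0,i}^\top$. We treat two settings together.

- In the *sampling setting*, the pairs $(x_{0,i},y_i)$ are independent, and $n$ is arbitrary.
- In the *fixed setting*, $n=2^{d+1}$, and $Z_0$ is a fixed matrix whose empirical distribution is the law of $yx_0$. Such a matrix exists because the coordinates of $yx_0$ are independent, the first is positive with probability $3/4$, and the others have fair signs.

In both settings we draw $O$ independently of $Z_0$, the labels and the seed, and we condition on these three. Since $Zv=Z_0(Av)$ and $Z^\top a=A^\top(Z_0^\top a)$, an iteration can then be simulated by one product with $O$ followed by one product with $O^\top$.

### B. ENSEMBLES OF ARBITRARY SIZE

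Suppose $k=2t+1\le d$. Take $O=\operatorname{diag}(O_k,I_{d-k})$ with $O_k$ Haar on $\mathrm O(k)$. Each member makes at most $k-1$ products with $O_k$ and $O_k^\top$. By Lemma 1, its output is independent of $\det O_k$. Averaging over the members gives
$$\mathbb E\big[\det O_k\cdot\tilde\beta\,\big]=0.$$
On the other hand, (2), Lemma 2 and the identity $\alpha(1-\rho^2)=1+\rho$ give
$$\mathbb E\big[\det O_k\cdot\beta^*(P_O)\big]=\frac{\rho^k}{k(1+\rho)}\,\theta.$$
Subtracting and using $|\det O_k|=1$, we obtain
$$\mathbb E\,\big\|\mathbb E[\tilde\beta\mid O]-\beta^*(P_O)\big\|\ge\frac{\rho^k\|\theta\|}{k(1+\rho)}>\frac{\rho^k}{5k}.$$
This proves the following statement.

*Theorem 1:* Let $2t<d$. For every $n$ and every ensemble with $t$ iterations per member, there is a well-specified $P\in\mathcal P_d$ such that, on $n$ independent samples from $P$,
$$\|\mathbb E\tilde\beta-\beta^*(P)\|\ge\frac{\rho^{2t+1}}{5(2t+1)}.$$
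For $n=2^{d+1}$, the same bound holds on some fixed dataset $\mathcal L\in\mathcal P_d$, with the MLE in place of $\beta^*(P)$.

*Remark 1:* The bound involves neither $B$ nor the size of the partial datasets. A product of coordinates of $p$ outputs can be computed by one member with $pt$ iterations. If the average is replaced by a polynomial of degree $p$ in the outputs, the theorem therefore holds with $pt$ in place of $t$.

### C. ENSEMBLES WITH FEW MEMBERS

Now let $O$ be Haar on $\mathrm O(d)$, and suppose $d\ge400(t+1)^3B$. Here the members may communicate between products, and $\tilde\beta$ may be any function of what they have seen. The computation consists of $t$ *forward* batches of products with $O$ and $t$ *backward* batches of products with $O^\top$, each of size at most $B$. We append a last forward batch containing only $\tilde\beta$.

Let $V,W$ be as in Lemma 1 before some batch, and let $\Pi$ denote orthogonal projection. The columns of $Q$ are an orthonormal basis for the span of the new queries, after projection onto $V^\perp$ (forward) or $W^\perp$ (backward). We skip the batch if this span is zero. The answers are $F=OQ$ or $F=O^\top Q$, respectively. Put $Y=\operatorname{span}(\theta,V,W,Q)$ and $\zeta=1/(2t+2)$.

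**The answers are almost orthogonal to the past.** Let $N=(2t+1)B$, so that $\dim Y\le2N$. By Lemma 1, $F$ has the conditional law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$. Here $\Gamma$ has at most $B$ standard Gaussian columns in a space of dimension at least $d-N$. Lemma 3 with $x=2\sqrt N$ gives
$$\|\Pi_YF\|\le\frac{\|\Pi_Y\Gamma\|}{\sigma_{\min}(\Gamma)}\le\frac{5\sqrt N}{\sqrt d-4\sqrt N}\le\zeta,$$
except with probability $2e^{-2N}$. With probability at least $1-2Ne^{-2N}>1/2$, this holds for all batches. We work on that event.

**A certificate of error.** We maintain a vector $\xi\in\operatorname{span}(\theta,V,W)$ such that
$$\xi^\top\theta=\|\theta\|^2,\qquad \xi^\top v=\rho\,\xi^\top Ov\quad(v\in V),\tag{3}$$
starting from $\xi=\theta$. Put $\mu=\|\Pi_{V^\perp}\xi\|$ and $\lambda=(1-\rho^2)^{-1/2}$. By (3) we have $\|\Pi_V\xi\|\le\rho\|\xi\|$, and hence $\|\xi\|\le\lambda\mu$.

Let $\bar F=F-\Pi_YF$. The matrix $G=F^\top\bar F=\bar F^\top\bar F$ satisfies $G\succeq(1-\zeta^2)I$. Also $\|F^\top\xi\|\le\zeta\lambda\mu$, because $\xi\in Y$. We update $\xi$ to $\xi'=\xi+\bar F\omega$. This preserves the old equations in (3), since $\bar F$ is orthogonal to $Y$.

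In a forward batch, the new equations are $G\omega=Q^\top\xi/\rho-F^\top\xi$. Put $\nu=\|Q^\top\xi\|\le\mu$. Then
$$\mu'^2=\mu^2-\nu^2+\|\bar F\omega\|^2\le\mu^2-\nu^2+\frac{(\nu/\rho+\zeta\lambda\mu)^2}{1-\zeta^2}.$$
Consequently $\mu'\le(1-\zeta^2)^{-1/2}(1+\zeta\lambda)\mu/\rho\le e^{2\lambda\zeta}\mu/\rho$.

In a backward batch, the new equations are $G\omega=\rho Q^\top\xi-F^\top\xi$, so $\|\omega\|\le2\lambda\mu$. The columns of $F$ now join $V$. Hence $\mu'\le\mu+\|\Pi_YF\omega\|\le e^{2\lambda\zeta}\mu$.

After all batches, $\|\xi\|\le\lambda e^{2\lambda}\rho^{-t-1}\|\theta\|$. Since $\tilde\beta\in V$, equation (3) gives $\xi^\top A\tilde\beta=0$, and so
$$\|\theta\|^2=\xi^\top A(\beta^*-\tilde\beta)\le\sqrt\kappa\,\|\xi\|\,\|\beta^*-\tilde\beta\|.$$
Fixing a suitable value of $O$, we obtain the following.

*Theorem 2:* There is a constant $c>0$ with the following property. If $d\ge400(t+1)^3B$, then for every ensemble of $B$ members with $t$ iterations, there is a well-specified $P\in\mathcal P_d$ on which $\|\tilde\beta-\beta^*\|\ge c\rho^t$ with probability at least $1/2$. This holds in both the sampling and the fixed setting.

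## IV. ENSEMBLES MATCHING THE LOWER BOUND

Our first construction starts with a short phase of GD. It then expands the remaining error in a series whose terms of degree $D$ cost about $D/2$ gradient evaluations, and gives one term to each member. Throughout, $P\in\mathcal P_d$, and $K\ge1$ is a fixed integer.

### A. THE GRADIENT DESCENT PHASE

To prepare for partial datasets, we analyze GD together with its perturbations. A logistic loss $C'$ is *$\Delta$-close* to $C_P$ if
$$\|\nabla^j(C'-C_P)(\beta)\|\le\Delta\qquad(1\le j\le K+1,\ \|\beta\|\le4M).$$
Primes denote quantities that belong to $C'$.

By (1), there is a constant $r_0\in(0,M]$ such that $\nabla^2C_P\succeq\frac34I$ within distance $2r_0$ of $\beta^*$. Let $\Delta\le\min\{1,r_0\}/4$. Then $\nabla^2C'\succeq\frac12I$ on this ball, and $\|\nabla C'(\beta^*)\|\le\Delta$. Hence $C'$ has a minimizer $\beta^{*\prime}$ within $2\Delta$ of $\beta^*$. The average of $\nabla^2C'$ on the segment between the two minimizers is within $c\Delta$ of $H_*$, so
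$$\|\beta^{*\prime}-\beta^*+H_*^{-1}\nabla C'(\beta^*)\|\le c\Delta^2.\tag{4}$$

Run GD from $0$ with learning rate $\gamma=1/(2M^2)$. Let $f_k$ be the $k$-th iterate minus the minimizer. Then
$$f_{k+1}=(I-\gamma\bar H_k)f_k,\qquad \bar H_k=\int_0^1\nabla^2C_P(\beta^*+uf_k)\,du,$$
and likewise for $C'$. Suppose $\|f'_k\|\le2M$, as is the case for $k=0$. The part of the segment within $r_0$ of the minimizer contributes at least $\frac{r_0}{4M}I$ to $\bar H'_k$, and $\bar H'_k\preceq2M^2I$. The same holds without primes. With $q=1-\gamma r_0/(4M)$, induction gives
$$\|f_k\|,\ \|f'_k\|\le2Mq^k.\tag{5}$$
Note that $q$ does not depend on $K$.

Put $b_k=q^{-k}\|f'_k-f_k\|$, so that $b_0\le2\Delta$. By (1), $\|\bar H'_k-\bar H_k\|\le c(\Delta+\|f'_k-f_k\|)$. Subtracting the two recursions gives $b_{k+1}\le(1+cq^k)b_k+c\Delta$. Since $\prod_k(1+cq^k)$ converges,
$$\|f'_k-f_k\|\le c(k+1)q^k\Delta.\tag{6}$$

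### B. SPLITTING THE REMAINING ERROR AMONG THE MEMBERS

Let $D$ be a sufficiently large integer, and let $w$ be a point with $\|w-\beta^*\|\le\delta\le D^{-3}$. Put
$$g=\nabla C_P(w),\qquad H=\nabla^2C_P(w),\qquad \Phi_r=\nabla^{r+1}C_P(w)/r!,$$
where $\Phi_r$ is viewed as a vector-valued $r$-linear map. Define $u_1=-H^{-1}g$ and
$$u_j=-H^{-1}\sum_{r=2}^j\ \sum_{j_1+\dots+j_r=j}\Phi_r[u_{j_1},\dots,u_{j_r}]\qquad(2\le j\le K),$$
where all $j_i\ge1$. By (1), $\|u_j\|\le c\delta^j$. In the Taylor expansion of $\nabla C_P(w+u_1+\dots+u_K)$ at $w$, the terms of orders $1,\dots,K$ cancel. Local strong convexity then gives
$$\|w+u_1+\dots+u_K-\beta^*\|\le c\delta^{K+1}.\tag{7}$$

Unfolding the recursion writes $u_1+\dots+u_K$ as a sum of at most $c$ multilinear expressions. Each contains between $1$ and $K$ copies of $g$, at most $K-1$ maps $\Phi_r$, and at most $2K-1$ copies of $H^{-1}$.

**Expanding the inverse.** Put $X=((\kappa+1)I-2H)/(\kappa-1)$, so that $H=\alpha^2((1+\rho^2)I-2\rho X)$. We have $\|X\|\le1+c\delta\le1+D^{-2}$. The Chebyshev polynomials of the second kind satisfy $U_k(\cosh u)=\sum_{j=0}^ke^{(k-2j)u}$ and $|U_k|\le k+1$ on $[-1,1]$. Together with their parity and their generating function, this gives
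$$\|U_k(X)\|\le(k+1)e^{\sqrt2k/D},\qquad H^{-1}=\alpha^{-2}\sum_{k\ge0}\rho^kU_k(X).\tag{8}$$

We now use the identity $U_{a+b}=U_aU_b-U_{a-1}U_{b-1}$, where $U_{-1}=0$. Take $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. For a coordinate $i$, put
$$p_j=U_j(X)\mathbf e_i,\qquad U_{k,i}=p_ap_b^\top-p_{a-1}p_{b-1}^\top.$$
Since $X$ is symmetric and $\sum_i\mathbf e_i\mathbf e_i^\top=I$,
$$U_k(X)=\sum_{i=1}^dU_{k,i}.\tag{9}$$
The recurrence $p_{j+1}=2Xp_j-p_{j-1}$ computes $U_{k,i}$ with only $\lceil k/2\rceil$ Hessian–vector products. This is the source of the factor two.

Substitute (8) and (9) for every copy of $H^{-1}$. A *term* is one of the multilinear expressions in which each copy of $H^{-1}$ has been replaced by some $\alpha^{-2}\rho^kU_{k,i}$. Its *degree* is the sum of the indices $k$. Let $\tau_1,\dots,\tau_B$ be the terms of degree at most $D$. Then
$$B\le c\,((D+1)d)^{2K-1}.$$
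To bound the discarded terms, we first sum over the indices $i$ by (9) and then apply (8). Their sum has norm at most
$$c\delta\sum_{k>D}(k+1)^{4K}\big(\rho e^{\sqrt2/D}\big)^k\le cD^{4K}\rho^D\delta.$$
Combining this with (7), we obtain
$$\Big\|w+\sum_{b=1}^B\tau_b-\beta^*\Big\|\le c\big(\delta^{K+1}+D^{4K}\rho^D\delta\big).\tag{10}$$

> **Algorithm 1** Ensemble With Split Series
>
> **Input:** losses $C_1,\dots,C_B$ and parameters $s,K,D$.
>
> **for** $b=1,\dots,B$ **do**
> 1. Run $s$ steps of GD on $C_b$ from $0$, with learning rate $\gamma$, to obtain $w_b$.
> 2. Evaluate the term $\tau_b$ for the loss $C_b$ at $w_b$.
> 3. Set $\beta_b=w_b+B\tau_b$.
>
> **Output:** $\tilde\beta=\frac1B\sum_b\beta_b$.

**Cost.** Step 2 needs $g$, at most $D/2+K$ Hessian–vector products, and at most $K-1$ values of the maps $\Phi_r$. We replace $Hv$ by $(\nabla C_b(w_b+hv)-g)/h$, which costs one gradient. We replace each value of $\Phi_r$ by a mixed forward difference, which costs at most $2^r$ gradients. A member thus uses at most $s+D/2+c$ gradient evaluations.

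For fixed $d,s,K,D$, all derivatives and intermediate vectors are bounded uniformly over datasets with $\|z_i\|\le M\sqrt d$. The differences therefore converge uniformly as $h\to0$. We fix $h$ so that they change each output by at most $\varepsilon^2$.

**Parameters.** Given $\eta>0$, put
$$\sigma=\frac{\eta\log(1/q)}{4\log(1/\rho)},\qquad K=\lceil1/\sigma\rceil,\qquad s=\lceil\eta T/4\rceil,\qquad D=\lceil T\rceil.\tag{11}$$
By (5), we may take $\delta=2Mq^s\le2M\varepsilon^\sigma$. The right side of (10) is then at most $cD^{4K}\varepsilon^{1+\sigma}=o(\varepsilon)$. Taking $P=\mathcal L$ and $C_b=C_{\mathcal L}$ for every $b$ proves the following.

*Theorem 3:* For every $\eta>0$ there are $\varepsilon_0,c>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and all $d$. Algorithm 1, with every member using the whole dataset, is within $\varepsilon$ of the MLE on every dataset in $\mathcal P_d$. It has at most $(dT)^c$ members, each making at most $(\frac12+\eta)T$ gradient evaluations.

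*Remark 2 (the number of members):* Theorem 2 shows that $T-O(1)$ iterations are needed for expected error $\varepsilon$ if $B\le d/(400(T+1)^3)$. In contrast, $B\le dT$ already saves a constant factor.

To see this, use a constant number of GD steps to bring the error below a small constant $r$. Continue with Polyak's iteration [13],
$$\beta_{k+1}=\beta_k-\alpha^{-2}\nabla C_P(\beta_k)+\rho^2(\beta_k-\beta_{k-1}),\qquad\beta_{-1}=\beta_0.$$
Its errors satisfy $f_{k+1}=2\rho X_*f_k-\rho^2f_{k-1}+O(\|f_k\|^2)$, where $X_*$ is the matrix $X$ at $\beta^*$. Solving the linear recurrence and using $\|U_k(X_*)\|\le k+1$ gives
$$\|f_k\|\le(k+1)\rho^k\Big(2r+c\sum_{j<k}\rho^{-j}\|f_j\|^2\Big).$$
For small $r$, induction gives $\|f_k\|\le3r(k+1)\rho^k$. A single run therefore reaches error $\varepsilon$ in $T+O(\log T)$ iterations.

Now stop this run at $\delta=\sqrt\varepsilon/T^5$, and apply (10) with $K=1$ and $D=\lceil T/2\rceil$. This reaches error $\varepsilon$ with $(D+1)d\le dT$ members and $\frac34T+O(\log T)$ iterations. Up to a factor $O(T^4)$, the ensemble size at which a constant-factor saving becomes possible is thus the number of features.

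### C. DISJOINT PARTIAL DATASETS

We now give each member its own samples, as in [4]. Member $b$ multiplies its term by $B$, which might amplify the sampling error. It does not, because every term contains the small factor $g$.

Let $C'$ be $\Delta$-close to $C_P$, with $\Delta\le D^{-3}$, and run $s$ steps of GD on both losses. Since $g=\bar H_sf_s$, the bounds (5) and (6) give
$$\|g\|,\|g'\|\le c\delta,\qquad\|g'-g\|\le c(s+1)\delta\Delta.$$
The two end points differ by at most $c\Delta$. Hence so do $X$ and $X'$, and so do $\Phi_r$ and $\Phi'_r$ for $r\le K$. The bound (8) also holds for $X'$. The resolvent identity, applied to the generating function, gives
$$U_k(X')-U_k(X)=2\sum_{j<k}U_j(X')(X'-X)U_{k-1-j}(X).$$
For $k\le D$, it follows that $\|U_{k,i}\|,\|U'_{k,i}\|\le cD^2$ and $\|U'_{k,i}-U_{k,i}\|\le cD^4\Delta$. Changing the factors of a term one at a time yields
$$\|\tau'_b-\tau_b\|\le cD^{4K}(s+1)\delta\Delta.\tag{12}$$

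Suppose all of $C_1,\dots,C_B$ are $\Delta$-close to $C_P$, and let $w$ be the end point of GD on $C_P$. By (4) and (6),
$$\|w_b-w+H_*^{-1}\nabla C_b(\beta^*)\|\le c\big(\Delta^2+(s+1)\delta\Delta\big).$$
We average over $b$ and use (10) and (12). With the parameters (11), this gives
$$\Big\|\tilde\beta-\beta^*+\frac1B\sum_bH_*^{-1}\nabla C_b(\beta^*)\Big\|\le c\big(D^{4K}\varepsilon^{1+\sigma}+BD^{4K}(s+1)\varepsilon^\sigma\Delta+\Delta^2\big)+\varepsilon^2.\tag{13}$$

Let $\mathcal L$ consist of $n$ independent samples from $P$. Take $\varepsilon=n^{-1/2}$ and $d\le n^{c_0}$, where $c_0$ is a small constant. Then $B\le(d\log n)^c\le\sqrt n$. Give each member a separate block of $\lfloor n/B\rfloor$ samples. The fewer than $B$ unused samples change the averaged gradient in (13) by at most $cB\sqrt d/n$.

For $j\le K+1$, each entry of $\nabla_\beta^j\phi(z^\top\beta)$ is bounded and Lipschitz in $\beta$, with constants at most $cd^{(K+2)/2}$. Apply Hoeffding's inequality on a $(1/n)$-net of the ball $\|\beta\|\le4M$, which has at most $(cn)^d$ points. A union bound over points, entries and blocks shows that $C_1,\dots,C_B$ and $C_{\mathcal L}$ are all $\Delta$-close to $C_P$ with
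$$\Delta=(d\log n)^c/\sqrt n,$$
except with probability $e^{-\log^3n}$.

On this good event, the right side of (13) is at most $(d\log n)^c(n^{-1/2-\sigma/2}+n^{-1})$. Equation (4) also applies to $C_{\mathcal L}$. Off the good event, we still have $\|X'\|\le cd$, and so $\|\tilde\beta\|\le(cd)^{cD}\le e^{c\log^2n}$. The contribution of that event to second moments is therefore negligible. Choosing $c_0$ small enough, we have proved the following.

*Theorem 4:* For every $\eta>0$ there is $c_0>0$ such that the following holds for all large $n$, all $d\le n^{c_0}$ and all $P\in\mathcal P_d$. On $n$ independent samples split into disjoint partial datasets, Algorithm 1 makes at most
$$\Big(\frac14+\eta\Big)\frac{\log n}{\log(1/\rho)}$$
gradient evaluations per member, and its output satisfies
$$\tilde\beta=\beta^*-H_*^{-1}\nabla C_{\mathcal L}(\beta^*)+R,\qquad(\mathbb E\|R\|^2)^{1/2}\le n^{-1/2-c_0}.$$
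With probability at least $1-e^{-\log^3n}$, the MLE exists and is within $n^{-1/2-c_0}$ of $\tilde\beta$.

*Remark 3:* In a well-specified model, $\mathbb E\|H_*^{-1}\nabla C_{\mathcal L}(\beta^*)\|^2=\operatorname{tr}(H_*^{-1})/n\le d/n$. Suppose $\log^4n\le d\le n^{o(1)}$, and require expected error $O(\sqrt{d/n})$ on all well-specified $P\in\mathcal P_d$. By Theorem 1, no ensemble can lower the constant $\frac14$. By Theorem 2, a single run needs at least the constant $\frac12$.

### D. A NUMBER OF ITERATIONS INDEPENDENT OF THE ACCURACY

Theorem 1 requires $t<d/2$. We show that this restriction is essential. Let $P=\mathcal L\in\mathcal P_d$, and write $g(\beta)=\nabla C_P(\beta)$ and $H(\beta)=\nabla^2C_P(\beta)$. The map $g$ is a diffeomorphism onto its image, by strict convexity. Applying the argument before (4) to $C_P(\beta)-v^\top\beta$ shows that every $v$ with $\|v\|\le r_0/4$ lies in the image, and that $\|g^{-1}(v)-\beta^*\|\le2\|v\|$.

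Let $\psi$ be a smooth probability density supported in $\|v\|\le\min\{r_0,\varepsilon\}/4$. Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth and compactly supported, with $\chi(\beta)=\beta$ for $\|\beta\|\le2M$. A change of variables shows that
$$J=\int\chi(\beta)\,\psi(g(\beta))\det H(\beta)\,d\beta=\int g^{-1}(v)\,\psi(v)\,dv$$
is within $\varepsilon/2$ of $\beta^*$.

Put $\Psi(v)=\int_{-\infty}^{v_1}\psi(u,v_2,\dots,v_d)\,du$. The columns of the adjugate of a Jacobian matrix are divergence-free, by the Piola identity. Hence
$$\operatorname{div}\big(\Psi(g)\operatorname{adj}(H)\mathbf e_1\big)=\psi(g)\det H.$$
Integrating by parts, with $\nabla\chi$ the Jacobian matrix of $\chi$, we obtain
$$J=-\int\Psi(g(\beta))\,\nabla\chi(\beta)\operatorname{adj}(H(\beta))\,\mathbf e_1\,d\beta.\tag{14}$$
By (1), the integrand is Lipschitz uniformly in $P$, and it has a fixed compact support. A finite Riemann sum on a grid independent of $P$ therefore approximates $J$ within $\varepsilon/4$.

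It remains to split $\operatorname{adj}H$ among members. For $d=1$ it equals $1$, so assume $d\ge2$. By polarization, each entry is a linear combination of numbers
$$u^\top\operatorname{adj}(H)u=\det\Xi,\qquad\Xi=Q^\top HQ,$$
where $u$ is a fixed unit vector and the columns of $Q$ are an orthonormal basis of $u^\perp$. This determinant is a homogeneous polynomial of degree $d-1$ in the symmetric matrix $\Xi$.

As $\Lambda$ ranges over any nonempty open set of symmetric matrices, the powers $(\operatorname{tr}\Lambda\Xi)^{d-1}$ span all such polynomials. Indeed, a linear functional that annihilates these powers gives a polynomial in $\Lambda$ vanishing on an open set, so all its coefficients vanish.

Choose the open set of nonsingular $\Lambda$ with $\lfloor d/2\rfloor$ positive and $\lfloor(d-1)/2\rfloor$ negative eigenvalues. Each such matrix has the form $\sum_{j\le\lfloor d/2\rfloor}(a_ja_j^\top-b_jb_j^\top)$, where one $b_j$ may be zero. Then
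$$\operatorname{tr}\Lambda\Xi=\sum_{j\le\lfloor d/2\rfloor}(a_j-b_j)^\top Q^\top HQ\,(a_j+b_j),$$
which needs only $\lfloor d/2\rfloor$ Hessian–vector products.

The Riemann sum for (14) is thus a finite sum of vectors, each computable from $g(\beta)$ and $\lfloor d/2\rfloor$ Hessian–vector products at one grid point. Give each summand, multiplied by the number of summands, to one member. Replace the products by forward differences, with total error at most $\varepsilon/4$. This proves the following.

*Theorem 5:* For every $d$ and $\varepsilon>0$, there is a deterministic ensemble that is within $\varepsilon$ of the MLE on every dataset in $\mathcal P_d$. Each member evaluates the gradient of the whole loss at no more than $\lfloor d/2\rfloor+1$ points fixed in advance. The number of members does not depend on $n$.

Finally, let $t^*(\varepsilon,d)$ be the least $t$ such that, for every $n$, some ensemble with $t$ iterations per member has expected distance at most $\varepsilon$ from the MLE on all datasets of size $n$ in $\mathcal P_d$. By Theorem 1, either $2t^*\ge d$ or $2t^*\ge T-O(\log T)$. Theorems 3 and 5 give the matching upper bounds.

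*Corollary 1:* For fixed $\kappa>1$ and $M\ge4\sqrt\kappa$,
$$t^*(\varepsilon,d)=\Big(\frac12+o(1)\Big)\min\{d,T\}\qquad\text{as }\min\{d,T\}\to\infty.$$
For fixed $d$ and all sufficiently small $\varepsilon$, we have $\lceil d/2\rceil\le t^*(\varepsilon,d)\le\lfloor d/2\rfloor+1$. In particular, $t^*(\varepsilon,d)=(d+1)/2$ when $d$ is odd.

## V. CONCLUSIONS

We determined the leading term of the number of iterations that an averaged ensemble needs for well-conditioned logistic regression. In high dimension, the best saving over a single accelerated run is a factor of two, and it is compatible with disjoint partial datasets and first-order efficiency. In fixed dimension, about $d/2$ iterations reach every accuracy when the members share the whole dataset.

Algorithm 1 uses only gradients, additions and multiplications. Its finite differences amplify errors, however, and we have not quantified the precision that an HE implementation would need. The constant in Theorem 2 is also too large to say anything about the experiments in [4]. A further question is the exact trade-off with the ensemble size. With $dT$ members we obtain the constant $\frac34$, while our construction needs a larger power of $d$ to approach $\frac12$.
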